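# Evaluating the connectivity radius of a geometric partition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The connectivity radius of a partition is the smallest communication range that keeps a fleet of vehicles connected, wherever each vehicle is located in its own sub-region. We determine how accurately it can be computed for a given polygonal partition of a convex polygon. A factor of 2 is achievable in polynomial time, and every smaller constant factor is NP-hard, even when a square is divided into rectangles and L-shapes of equal area. With equal-area rectangles alone, every factor below 3/2 is NP-hard. For polygonal regions that need not form a partition or be connected, we show that the threshold is exactly 3, and for disjoint unit disks we show that a factor of 6/5 is NP-hard.

## 1 Introduction

Suppose that a convex territory $C$ has been divided among $n$ vehicles, and that vehicle $i$ may be anywhere in its sub-region $R_i$. Two vehicles can exchange messages when they are at most a distance $r$ apart. For positions $\mathbf{x}=(x_1,\dots,x_n)$, write $G_r(\mathbf{x})$ for the resulting communication graph. The *connectivity radius* of $\mathcal R=(R_1,\dots,R_n)$ is

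$$r(\mathcal R)=\min\Big\{r\ge 0:\ G_r(\mathbf x)\text{ is connected for all }\mathbf x\in\prod_{i=1}^n R_i\Big\}.\tag{$*$}$$

Carlsson, Behroozi, and Li [2] study how to design partitions for which this quantity is small. We ask whether one can evaluate their objective: *given a partition, what range do its vehicles need?* The question arises whenever districts are fixed in advance, or two proposed partitions must be compared. The guarantees in [2] rest on upper bounds for the particular partitions constructed there, and the experiments estimate $(*)$ by sampling random positions.

Our results are as follows.

| Input | Factor achievable in polynomial time | NP-hard factors |
|---|---|---|
| Polygonal partition of a convex polygon | 2 | below 2, even for equal-area rectangles and L-shapes |
| The same, with convex sub-regions of equal area | 2 | below 3/2, even for rectangles |
| Arbitrary polygonal regions | 3 | below 3, even for disjoint pairs of points |
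| Disjoint unit disks | 2, by [3] | 6/5 and below |

The new upper bounds are in Theorem 4, and the lower bounds are in Theorems 7 and 13. The first and third rows are tight unless P = NP. We do not close the gaps in the other two. By the first row, evaluation becomes no easier if we impose equal area together with star convexity or simple connectivity, the two shape constraints proposed at the end of [2].

### Related work

For arbitrary regions, computing $(*)$ is the *worst-case connectivity with uncertainty* problem of Chambers et al. [3]. They give a factor 2 approximation and an additive approximation for unit disks. Their hardness results concern the best-case problem, in which the positions are chosen to help connectivity; Cabello and Gajser [1] also treat that problem. Dorrigiv et al. [5] prove hardness for maximizing the total length of a minimum spanning tree over disks, whereas $(*)$ maximizes its longest edge. We know of no earlier hardness result for $(*)$, even for exact computation.

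Our reduction views a disconnection as a wide curve that separates the vehicles. The idea of encoding a planar formula in the self-conflicts of a thick curve is used by Kostitsyna and Polishchuk [7] for wire routing, and paths with forbidden pairs go back to Gabow, Maheshwari, and Osterweil [6]. Our setting has two further difficulties. The curve has no prescribed endpoints, so every unintended separation must be excluded. For a tight result, these separations must remain excluded even when the curve is barely more than half as wide as intended. The function $f$ in Section 2 is the one that defines the Hausdorff Voronoi diagram [8].

### Notational conventions

Distances are Euclidean, and $n\ge2$. The longest edge of a minimum spanning tree has length continuous in $\mathbf x$, so taking closures of the regions does not change $(*)$. We therefore work with nonempty compact regions and ignore the assignment of shared boundaries. A *polygonal* region is a finite union of points, segments, and triangles with rational vertices, which we call its *simplices*. Rectangles are axis-parallel, and an *L-shape* is a rectangle with a smaller rectangle removed from one corner. A *factor $c$ approximation* is a number between $r(\mathcal R)$ and $c\cdot r(\mathcal R)$.

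## 2 Approximating the connectivity radius

We first restate $(*)$ in a form that also applies to infinite families. Let $\mathcal F$ be a family of nonempty compact sets whose union $U$ is compact. A *split* of $\mathcal F$ is a pair $(A,B)$ of nonempty compact subsets of $U$ such that $A\cup B$ meets every member of $\mathcal F$. Points of $A$ are *red*, points of $B$ are *blue*, and all other points are uncolored. The *gap* of the split is $\operatorname{dist}(A,B)$. We write $g(\mathcal F)$ for the supremum of the gaps.

**Lemma 1.** *For $\mathcal R=(R_1,\dots,R_n)$ we have $r(\mathcal R)=g(\mathcal R)$.*

*Proof.* If $G_t(\mathbf x)$ is disconnected, then one component and the remaining points form a split with gap greater than $t$.

Conversely, take a split with gap greater than $t\ge0$. Some $R_i$ meets $A$ and some $R_j$ meets $B$. We may assume that $i\ne j$: otherwise, any other region meets $A$ or $B$ and can take over one of the two roles. Choose a colored point in every region, with $x_i$ red and $x_j$ blue. Then $G_t(\mathbf x)$ is disconnected. □

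Call two families *$\eta$-close* if each member of either family is within Hausdorff distance $\eta$ of some member of the other.

**Lemma 2.** *If $\mathcal F$ and $\mathcal F'$ are $\eta$-close, then $|g(\mathcal F)-g(\mathcal F')|\le2\eta$.*

*Proof.* Given a split $(A,B)$ of one family, intersect the closed $\eta$-neighborhoods of $A$ and $B$ with the union of the other family. This gives a split of the other family whose gap is smaller by at most $2\eta$. □

Now let $U=\bigcup_iR_i$, and define

$$f(z)=\min_i\max_{x\in R_i}\|z-x\|,\qquad \rho=\max_{z\in U}f(z).$$

Let $b$ be the supremum of $\operatorname{dist}(U_1,U_2)$ over all nonempty compact sets with $U_1\cup U_2=U$. If $U$ is connected, then $b=0$.

**Theorem 3.** *The connectivity radius satisfies $\max\{\rho,b\}\le r(\mathcal R)\le2\rho+b$.*

*Proof.* For $z\in U$, let $A=\{z\}$, and let $B$ consist of a farthest point from $z$ in each region. This split has gap $f(z)$. Every pair $(U_1,U_2)$ in the definition of $b$ is also a split. Lemma 1 now gives the lower bound.

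For the upper bound, take any split $(A,B)$. The disk of radius $\rho$ about any $z\in U$ contains a whole region, and hence a colored point. Thus $U=U_1\cup U_2$, where $U_1$ and $U_2$ consist of the points of $U$ within distance $\rho$ of $A$ and of $B$, respectively. It follows that $b\ge\operatorname{dist}(U_1,U_2)\ge\operatorname{dist}(A,B)-2\rho$. □

Algorithm 1 evaluates the upper bound.

> **Input:** Polygonal regions $R_1,\dots,R_n$.
>
> **Output:** A radius $r$ such that $G_r(\mathbf x)$ is connected for all $\mathbf x\in\prod_iR_i$.
>
> 1. Cut every simplex into cells along the perpendicular bisectors of all pairs of distinct input vertices.
> 2. Let $\rho$ be the largest value of $f$ at a vertex of a cell.
> 3. Form the complete graph on the simplices, weighted by their distances. Let $b$ be the largest edge weight in a minimum spanning tree.
> 4. Return $2\rho+b$.
>
> **Algorithm 1:** EstimateRadius$(R_1,\dots,R_n)$.

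### 2.1 Analysis of Algorithm 1

**Theorem 4.** *Algorithm 1 runs in polynomial time and approximates $(*)$ within a factor of 3 for polygonal regions. If their union is connected, as it is for a partition of a convex polygon, the factor is 2.*

*Proof.* The maximum in the definition of $f$ is attained at an input vertex. On each closed cell, one ordering of the input vertices by distance is valid throughout. Hence $f$ is, on that cell, the distance to a single vertex. This function is convex and is maximized at a vertex of the cell, so step 2 computes $\rho$.

If $\operatorname{dist}(U_1,U_2)>0$, then every simplex lies wholly in $U_1$ or wholly in $U_2$. The cut property of minimum spanning trees therefore shows that step 3 computes $b$.

There are polynomially many cells, and all squared distances involved are rationals of polynomial length. Theorem 3 gives the two factors. □

## 3 A routing problem

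All of our lower bounds come from one combinatorial problem. A *section* is a plane graph with an entry edge and an exit edge, built by the following rules.

- A single edge is a section, and is its own entry and exit.
- The section $ST$ is formed by merging the exit of $S$ and the entry of $T$ into one edge.
- The section $[S\,|\,T]$ has a new entry edge that forks into the entries of $S$ and $T$. Their exits rejoin at a new exit edge. We draw $S$ above $T$.

The two degree-three vertices created by the last rule are *switches*. At each one, the new edge is the *stem* and the other two edges are the *branches*.

A *track* $H$ is formed by merging the entry and the exit of a section. A *route* is a nonempty set of edges that contains, at each switch, either no edge or the stem and exactly one branch. By induction, such a set meets each section either in nothing or in a single path from entry to exit. Thus a route is a simple cycle that goes once around the track and picks one alternative in each bracket that it enters.

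A track also comes with *conflict arcs*. These are pairwise disjoint curves, each of which joins interior points of two different edges and is otherwise disjoint from $H$. A route is *safe* if it does not contain both ends of any conflict arc.

**Lemma 5.** *It is NP-hard to decide whether a track has a safe route.*

*Proof.* We reduce from planar monotone rectilinear 3-SAT, which is NP-complete [4]. Its variables are drawn as disjoint intervals on the horizontal axis. Each clause has at most three literals, all positive or all negative. Positive clauses are horizontal segments above the axis, and negative clauses are horizontal segments below it. Vertical *legs* join the clauses to their variables without crossings. By doubling legs and perturbing heights, we may assume that every clause has three legs and that the clauses have distinct heights.

Draw a long horizontal segment along the axis and another through each clause. If their number is odd, add one above the drawing. Join consecutive segments alternately on the right and on the left, and then join the two free ends, to obtain a simple closed curve. We insert three kinds of section into this curve.

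*Variables.* Replace each variable by $[F\,|\,T]$, where $F$ and $T$ are single edges that stand for false and true. Legs from above end on $F$, and legs from below end on $T$.

*Relays.* Wherever a leg crosses the curve, insert a bracket of two single edges. Remove the part of the leg between these two edges.

*Clauses.* Replace each negative clause by

$$\big[\,[X\,|\,a]\,[Y\,|\,b]\ \big|\ d\,\big]\ [Z\,|\,c],$$

where each letter is a single edge, and let its legs end on $X$, $Y$, and $Z$. Add a conflict arc from $a$ to $b$ and another from $d$ to $c$, as shown below. For a positive clause, use the mirror image.

```
            leg         leg            leg
             :           :              :
          +--X--+     +--Y--+           :
      +---+     +-----+     +---+    +--Z--+
      |   +--a--+     +--b--+   |    |     |
  ----+      :...........:      +----+     +----
      |                         |    |     |
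      +------------d------------+    +--c--+
                   :....................:
```

Finally, every remaining piece of a leg becomes a conflict arc.

A safe route uses one of $X,Y,Z$ in each clause. Otherwise it would use $c$, hence not $d$, and hence both $a$ and $b$. Follow the corresponding leg toward its variable. At each relay in turn, the route must take the edge nearer to the variable. It therefore avoids the variable edge on which the leg ends, so that literal is true.

Conversely, given a satisfying assignment, select a true literal in each clause. Pass through the clause by $(X,b,c)$, $(a,Y,c)$, or $(d,Z)$ accordingly. On selected legs take the relay edges nearer to the variable, and on the other legs take those nearer to the clause. This route is safe. □

We can absorb the conflict arcs into the graph in two ways.

- In $H^\circ$, each arc is contracted to a point. This creates a *contact*, a vertex at which two strands touch without crossing.
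- In $H^\times$, a thin finger of one edge is pushed along the arc and across the other edge. This creates two *crossings*.

Both are connected plane graphs of maximum degree at most four. In both, a route is safe exactly when it traces a simple closed curve.

A *corner* is an angle between consecutive edges at a vertex. The *inner* corner of a switch lies between its branches, and the two inner corners of a contact lie between its strands. In either case, the other two corners are *outer*. A red and blue coloring of the faces is *legal* if the following hold.

1. At each switch or contact, all inner corners have the same color, and at least one outer corner has that color.
2. At each crossing, every corner has the color of at least one adjacent corner.

**Lemma 6.** *For either of $H^\circ$ and $H^\times$, a non-constant legal coloring exists if and only if $H$ has a safe route.*

*Proof.* Given a safe route, color its inside red and its outside blue. This coloring is legal.

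Conversely, given a non-constant legal coloring, consider the nonempty set of edges that separate different colors. At a contact or crossing, this set contains either nothing or the two edges of one strand. It is therefore a union of whole edges of $H$, no two of which are in conflict. At a switch, it contains either nothing or the stem and one branch. Hence it is a safe route. □

## 4 Imposing equal area and shape constraints

The goal of this section is the following theorem.

**Theorem 7.** *Fix $0<\epsilon<1/3$. For partitions $\mathcal R$ of a square into sub-regions of equal area, it is NP-hard to distinguish*

*(a) $r(\mathcal R)\ge2-\epsilon$ from $r(\mathcal R)\le1+\epsilon$, when every sub-region is a rectangle or an L-shape;*

*(b) $r(\mathcal R)\ge2-\epsilon$ from $r(\mathcal R)\le4/3+\epsilon$, when every sub-region is a rectangle.*

*In both cases, the sub-regions can be taken from a finite list of shapes that depends only on $\epsilon$.*

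For (a) we use $H^\times$ and set $\tau=1$. For (b) we use $H^\circ$ and set $\tau=4/3$. We first construct an infinite family $\mathcal F$ of points and curves, and then approximate it by a partition.

### 4.1 The construction

Fix a large multiple $k$ of 3, and let $\delta=1/k$. We draw the graph using four kinds of *piece*, which may be translated and rotated by right angles. Every strand of a piece has a *lane*, and the lanes are covered by sets called *fibers*.

**Straight.** The strand is an axis-parallel segment, and its lane is the rectangle of width 2 centered on it. The fibers are the cross-sections of length 2.

**Bend.** The strand is a quarter circle of radius 1, and its lane is the concentric quarter disk of radius 2. The fibers are the horizontal chords of the lane. Each of them ends on the outer arc.

**Double lane.** The strands are the graphs $y=\pm s(x)$, with lanes $|y\mp s(x)|\le1$. We use

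$$s(x)=\delta x,\quad 0\le x\le2k,\qquad\text{for a switch,}$$

$$s(x)=\tfrac13+\delta|x|,\quad |x|\le\tfrac{5k}3,\qquad\text{for a contact.}$$

The stem of a switch is attached at $x=0$. The fibers are vertical. Where $s>1$, they are the cross-sections of the two lanes. Where $s\le1$, they are the three intervals

$$[-1-s,\,-1+s],\qquad[-1+s,\,1-s],\qquad[1-s,\,1+s].$$

We call the middle interval the *core*. Where $s=1$, the core is a single point, called a *tip*. The curves $y=\pm(1+s(x))$ are the *walls*.

**Crossing.** The strands are the two axes of the square $[-1,1]^2$, and the lane of either strand is the whole square. The fibers in the quadrant $[0,1]^2$ are the nested curves

$$L_t=\{(x,y)\in[0,1]^2:\min\{x,y\}=t\},\qquad0\le t\le1.$$

Their reflections in the axes are the fibers in the other quadrants.

We assemble the pieces in the interior of a square $C$, subject to two spacing rules. Every end of a non-straight piece is continued by a straight piece of length at least 4. The bounding boxes of the pieces, lanes included, have integer corners and meet only on the segments of length 2 at which consecutive pieces are joined.

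Such a drawing can be found in polynomial time. A connected plane graph of maximum degree four has an orthogonal grid drawing of polynomial size with the same embedding, computable in polynomial time [9]; parallel edges may be subdivided first. Replace each grid point by a square tile whose side is large in terms of $k$, and pad the drawing with empty tiles. In the tile of a vertex, place the appropriate piece in the middle. Join its ends to the midpoints of the sides, in the required cyclic order, by straights and bends. Only finitely many types of tile are needed.

The *ground* is the closure of the part of $C$ outside all lanes. The union of the lanes is a thickening of the plane graph, so the ground has one connected component for each face. At a switch or contact, the walls lie in the ground of the outer corners, and the tips lie in the ground of the inner corners.

Let $\mathcal F$ consist of all fibers and all singletons $\{z\}$ with $z$ in the ground. Its union is $C$.

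### 4.2 Analysis of the construction

**Lemma 8.** *If $H$ has a safe route, then $g(\mathcal F)\ge2-2\delta$.*

*Proof.* The route is drawn as a simple closed curve $\gamma$ that uses at most one strand of each piece. Let $\Lambda$ be the union of the lanes of these strands.

The open disk of radius $1-\delta$ about any point of $\gamma$ lies in $\Lambda$. Along straights, bends, and crossings this holds because $\gamma$ is continuously differentiable and $\Lambda$ is swept out by its normal segments of length 2. Near a double lane, $\gamma$ is the graph of a $\delta$-Lipschitz function, so every point of the disk is at vertical distance less than $(1+\delta)(1-\delta)<1$ from it.

Next, every member of $\mathcal F$ has a point outside the interior of $\Lambda$. This is clear for ground points, for fibers that end on the ground, and for fibers of unused pieces. Two kinds of fiber remain.

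- A core has its lower end on the boundary of the upper lane, and its upper end on the boundary of the lower lane. Only one of these lanes is used.
- A fiber in a crossing has one end on a horizontal side of the square and one end on a vertical side. The two sides parallel to $\gamma$ lie on the boundary of $\Lambda$.

Among the points of $C$ at distance at least $1-\delta$ from $\gamma$, color those inside $\gamma$ red and those outside blue. Both colors occur, on opposite sides of any straight lane of $\gamma$, so this is a split. A segment from a red point to a blue point crosses $\gamma$, and hence has length at least $2-2\delta$. □

For the converse, fix a split of $\mathcal F$ with gap greater than $\tau$. Every ground point is colored, and the color classes are closed and disjoint. Each component of the ground therefore has a single color, which gives a coloring of the faces.

**Claim 9.** *The face coloring is legal at every switch and contact. If both walls of a double lane have the same color, then its lanes contain no point of the other color.*

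*Proof.* Each core contains a colored point. The set of $x$ whose core contains a red point is closed, and the same holds for blue. Since $\{x:s(x)\le1\}$ is an interval, it follows that *if no core contains both colors, then all cores contain the same color*.

In a contact, the cores have length at most $4/3=\tau$, so none contains both colors. Hence the two tips have the same color.

If the walls have different colors, nothing more needs proof. Suppose that both are blue. Consider a vertical line with $s=s(x)\le1$, and a point $(x,y)$ on it with $|y|\le1+s$. Its distance to the nearer wall point on this line is $1+s-|y|$. Its distance to any point of the core is at most $1-s+|y|$. These two numbers sum to 2, so one of them is at most 1. Consequently,

$$\text{if the core at }x\text{ contains a blue point, then no point }(x,y)\text{ with }|y|\le1+s\text{ is red.}\tag{1}$$

In particular, no core contains both colors.

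Every point of the core at $x=0$ is within $1+s(0)\le\tau$ of a wall, so its colored points are blue. Thus all cores contain blue points. The tips are therefore blue, which proves legality, and (1) excludes red points wherever $s\le1$. Where $s>1$, each lane point is within distance 1 of the ground of an inner or outer corner, and all of that ground is blue. □

The next claim is the source of the sharp constant.

**Claim 10.** *In a crossing, every colored point of a closed quadrant has the color of the vertex of the square $[-1,1]^2$ in that quadrant. Consequently, the face coloring is legal at the crossing.*

*Proof.* Suppose that the ground point $(1,1)$ is red and that $[0,1]^2$ contains a blue point. Choose such a point $q=(u,v)$ with $\min\{u,v\}$ as large as possible. By symmetry we may assume that $u\le v$, and we have $u<1$.

For $t>u$, the fiber $L_t$ contains no blue point, so it contains a red one. By compactness, $L_u$ also contains a red point. In either case $v>u$ or $v=u$, then, $L_v$ contains a red point.

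However, all of $L_v$ is within distance 1 of $q$. A point $(x,v)$ on its horizontal arm is at distance $x-u\le1$. A point $(v,y)$ on its vertical arm is at distance at most $(v-u)+(y-v)\le1$. This contradiction proves the first statement.

The fiber $L_0$ contains a colored point, and that point belongs both to $[0,1]^2$ and to an adjacent quadrant. The corresponding two corners therefore have the same color. The same argument applies to each quadrant. □

**Lemma 11.** *If $H$ has no safe route, then $g(\mathcal F)\le\tau$.*

*Proof.* Suppose that some split has gap greater than $\tau$. Its face coloring is legal by Claims 9 and 10, and is therefore constant by Lemma 6. Say that all of the ground is blue. The same two claims exclude red points from double lanes and crossings. A point in a straight lane is within distance 1 of the ground. So is a point in the lane of a bend, because the center and the outer arc both belong to the ground. Thus there is no red point at all, contrary to the definition of a split. □

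### 4.3 Equalizing the areas

**Lemma 12.** *For fixed $k$ and $\eta>0$, one can construct in polynomial time an equal-area partition of $C$ that is $\eta$-close to $\mathcal F$. Its sub-regions are rectangles, except for L-shapes inside crossings. They come from a finite list of shapes that depends only on $k$ and $\eta$.*

*Proof.* It suffices to treat each of the finitely many types of tile. We first cut everything outside the crossings into rational rectangles, called *blocks*, each labeled as ground, horizontal, or vertical.

- A straight lane is a block, labeled by the direction of its fibers.
- Cut the bounding square of a bend into thin horizontal strips. Cut each strip at a rational abscissa near the outer arc, into a horizontal block and a ground block.
- Cut the bounding box of a double lane into thin vertical strips, with a strip boundary at each tip. Cut each strip at the heights $\pm s\pm1$, where $s$ is evaluated at its middle. Label the parts as vertical or ground according to their status on the middle line.
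- The rest of the tile is rectilinear and is cut into ground blocks.

Consider the family formed by the points of the ground blocks, the chords of the other blocks in their labeled directions, and the fibers of the crossings. The ends of the original fibers vary uniformly continuously, so this family is $\eta/2$-close to $\mathcal F$ when the strips are thin enough.

Choose a large integer $M$ such that all block coordinates are multiples of $1/M$. Cut each ground block into squares of side $1/M$. Cut each other block, of dimensions $p/M\times q/M$, into $pq$ congruent strips that run in its labeled direction. All of these rectangles have area $1/M^2$.

It remains to divide a quadrant $[0,1]^2$ of a crossing. For $1\le j\le M^2$, let

$$Q_j=[1-\alpha_j,1]\times[1-\beta_j,1],\qquad \beta_j=\frac{j}{M^2\alpha_j}.$$

Here $\alpha_{M^2}=1$, and the other $\alpha_j$ are rational approximations to $\sqrt j/M$. We take them close enough that both sequences increase strictly and stay within $1/M$ of $\sqrt j/M$. The rectangle $Q_1$ and the L-shapes $\overline{Q_j\setminus Q_{j-1}}$ all have area $1/M^2$. The $j$th of these sets is within Hausdorff distance $O(1/M)$ of $L_t$ for $t=1-\sqrt j/M$, and every $t\in[0,1]$ is within $1/M$ of such a value.

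For sufficiently large $M$, these subdivisions add at most $\eta/2$ to the error. □

*Proof of Theorem 7.* Choose $\delta,\eta\le\epsilon/4$, and let $\mathcal R$ be the partition of Lemma 12. Lemmas 1 and 2 give $|r(\mathcal R)-g(\mathcal F)|\le2\eta$. If $H$ has a safe route, then $r(\mathcal R)\ge2-\epsilon$ by Lemma 8. Otherwise $r(\mathcal R)\le\tau+\epsilon$ by Lemma 11. The graph $H^\circ$ has no crossings, so only rectangles occur in case (b). Lemma 5 completes the proof. □

## 5 Problem (∗) without the partition constraint

When the regions need not cover a connected set, the term $b$ in Theorem 3 raises our approximation factor to 3. We now show that this loss is necessary. The same construction handles the unit disks studied in [3].

**Theorem 13.** *(a) For every fixed $c<3$, it is NP-hard to approximate $(*)$ within a factor of $c$ when the regions are pairwise disjoint two-point sets in the plane.*

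*(b) It is NP-hard to approximate $(*)$ within a factor of $6/5$ when the regions are pairwise disjoint unit disks.*

*Proof.* Inside each face of $H^\circ$, draw a tree of maximum degree three with one leaf at each corner of the face. Delete the edges of $H^\circ$. The resulting plane graph has maximum degree at most four, and we lay it out on constant-size tiles as in Section 4.1.

Replace each switch and contact by a *gate*. In local coordinates, a gate consists of a *bar* $[-100,100]\times\{0\}$ and two *prongs*, $\{0\}\times[3,100]$ and $\{0\}\times[-100,-3]$. Attach the trees of the outer corners to the far ends of the prongs, and the trees of the inner corners to the ends of the bar. At a switch, one end of the bar is left free. We regard each bar as two segments that meet at the origin.

With large enough tiles, the resulting *skeleton* consists of axis-parallel segments with integer endpoints and length at least 50. Any two segments meet only at a common endpoint, or belong to the same gate, or are at least 10 apart.

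Colorings of the components of the skeleton correspond to face colorings in which the inner corners of each contact agree. Call such a coloring *good* if it is non-constant and every bar has the color of at least one of its prongs. By Lemmas 5 and 6, it is NP-hard to decide whether a good coloring exists.

*(a)* Make every integer point of the skeleton a singleton region. At each gate, add the four regions

$$\{(0,i),(0,-j)\},\qquad i,j\in\{1,2\}.$$

Given a good coloring, choose at each gate a prong that has the color of the bar. Give that color to the two added points between them, and leave the other two uncolored. This is a split with gap at least 3.

Conversely, a split with gap greater than 1 gives each component of the skeleton a single color. Since it meets all four added regions of a gate, it colors either both of $(0,1),(0,2)$ or both of $(0,-1),(0,-2)$. These points link the bar to a prong by unit steps, so the two have the same color. Every added point is within distance 1 of a singleton region, so both colors occur on the skeleton. The coloring is therefore good.

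Thus it is NP-hard to distinguish radius at least 3 from radius at most 1. Finally, replace each singleton by two nearby points, and perturb the pairs so that they are disjoint. By Lemma 2, the change in radius can be made arbitrarily small.

*(b)* Divide each segment into equal parts whose length lies in $(2,2.1]$. This is possible for any length $\ell\ge50$, because $\ell/2-\ell/2.1>1$. Center a unit disk at every division point, including the endpoints. These disks are pairwise disjoint.

Given a good coloring, select one point in each disk and give it the color of its component. We select the center, except at gates where a prong differs in color from the bar. Suppose that this is the upper prong; the other case is symmetric. Select the top points of its disks and the bottom points of the disks on the bar. Within the gate, one color then lies in $y\ge4$ and the other in $y\le-1$. All other differently colored points are at least 8 apart. Hence the gap is at least 5.

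Conversely, take a split with gap greater than $1+\sqrt{10}$. Points of consecutive disks are at most $4.1<1+\sqrt{10}$ apart, so the disks of each component carry a single color. Both colors occur. The disk at the origin of a gate contains a colored point $(x,y)$, and by symmetry we may assume that $y\ge0$. Its distance to $(0,3)$ is

$$\sqrt{x^2+y^2-6y+9}\le\sqrt{10}.$$

It is therefore within $1+\sqrt{10}$ of every point of the first disk on the upper prong. That prong has the color of the bar, and the coloring is good.

The result follows because $5/(1+\sqrt{10})>6/5$. □

## 6 Conclusions

Unless P = NP, the best constant factor to which the connectivity radius can be computed in polynomial time is exactly 2 for polygonal partitions of a convex polygon, and exactly 3 for arbitrary polygonal regions. Unless NP ⊆ BPP, the same limits apply to randomized estimators, including those based on sampling positions. These results concern arbitrary input partitions, and do not affect the guarantees proved in [2] for the partitions constructed there.

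Two gaps remain. For convex partitions we have only placed the threshold between 3/2 and 2: Claim 10 depends on nested L-shapes, and we do not know a convex substitute for them. For disjoint unit disks, the threshold lies between 6/5 and 2.

## References

[1] S. Cabello and D. Gajser. Connectivity with uncertainty regions given as line segments. arXiv:2303.10028, 2023.

[2] J. G. Carlsson, M. Behroozi, and X. Li. Geometric partitioning and robust ad-hoc network design. *Annals of Operations Research*, 238, 2016.

[3] E. Chambers, A. Erickson, S. P. Fekete, J. Lenchner, J. Sember, V. Srinivasan, U. Stege, S. Stolpner, C. Weibel, and S. Whitesides. Connectivity graphs of uncertainty regions. *Algorithmica*, 78, 2017. arXiv:1009.3469.

[4] M. de Berg and A. Khosravi. Optimal binary space partitions for segments in the plane. *International Journal of Computational Geometry & Applications*, 22(3):187–205, 2012.

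[5] R. Dorrigiv, R. Fraser, M. He, S. Kamali, A. Kawamura, A. López-Ortiz, and D. Seco. On minimum- and maximum-weight minimum spanning trees with neighborhoods. *Theory of Computing Systems*, 56(1):220–250, 2015.

[6] H. N. Gabow, S. N. Maheshwari, and L. J. Osterweil. On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering*, SE-2(3):227–231, 1976.

[7] I. Kostitsyna and V. Polishchuk. Simple wriggling is hard unless you are a fat hippo. arXiv:1005.5413, 2010.

[8] E. Papadopoulou. The Hausdorff Voronoi diagram of point clusters in the plane. *Algorithmica*, 40(2):63–82, 2004.

[9] R. Tamassia. On embedding a graph in the grid with the minimum number of bends. *SIAM Journal on Computing*, 16(3):421–444, 1987.
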